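\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\title[Adversarial errors in spectral embedding]{Optimal correction of adversarial errors\\ in the kernel of a spectral embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let well-distributed points on a closed manifold of dimension $d\geq 2$ and bounded geometry be joined by a compactly supported kernel of bandwidth $h$. An adversary alters a fraction $\eta$ of the weight at every point and, in addition, a fraction $\varepsilon$ of the total weight wherever it likes. We give a polynomial-time method that recovers the first $k$ eigenfunctions of the limiting Laplacian, assuming a spectral gap after the $k$-th, with $L^2$ error of order
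$$ \eta+\left(\frac{\varepsilon}{h}\right)^{\frac{d}{2d-2}} $$
plus a discretization error that does not depend on the adversary. Already on the flat torus, no method achieves a better dependence on $\eta$ or $\varepsilon/h$. Local filters, such as Steinerberger's $\min(P,P^2,\dots,P^R)$, fall short of this. On a grid in the flat torus with $d\geq 3$, the usual spectral embedding breaks down at $\varepsilon\sim Rh^2$ after any filter that keeps the edges whose $R$-step neighbourhood looks clean.
\end{abstract}
\maketitle

\section{Introduction}
A spectral embedding turns a data set $\{x_i\}_{i=1}^n$ into a weighted graph and uses the slowest modes of that graph as coordinates \cite{BN,CL}. For data on a $d$-dimensional manifold $M$ with distance $d_M$, one takes
$$ w_{ij}=\kappa\big(d_M(x_i,x_j)/h\big),$$
where $\kappa$ is supported on $[0,1]$. Every point then has about $N=nh^d$ neighbours, and dividing $W=(w_{ij})$ by its column sums gives a Markov chain $P$. Under standard assumptions the low eigenvectors of the graph Laplacian converge to eigenfunctions $\phi_1,\phi_2,\dots$ of a Laplacian on $M$ \cite{BIK,GGHS}. The object one wants to compute is
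$$\Phi:M\to\mathbb{R}^k,\qquad \Phi(x)=(\phi_1(x),\dots,\phi_k(x)).$$

The construction is fragile. The chain needs $h^{-2}$ steps to cross $M$, so a fraction $h^2$ of wrong edges already competes with the geometry. Steinerberger \cite{St} proposed to repair the kernel first, by removing the diagonal of $P$ and passing to a normalized entrywise minimum of $P,P^2,\dots,P^R$. He showed that, for graphs with bounded neighbourhoods, this removes all but a few of linearly many independent random edges. He also asked whether the local structure of the graph could be put to better use.

Errors in a kernel need not be independent: two regions that are confused with each other produce a whole bundle of mutually consistent false edges. We therefore allow arbitrary errors and ask how much of $\Phi$ can be saved. We distinguish \emph{diffuse} errors, which affect a fraction $\eta$ of the weight at each point, from \emph{concentrated} errors, which are unrestricted except that they make up a fraction $\varepsilon$ of the total weight. For closed manifolds of bounded geometry with $d\geq2$, and a fixed $k$ followed by a spectral gap, the optimal worst-case error is
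$$ \boxed{\ \eta+(\varepsilon/h)^{d/(2d-2)}\ }$$
up to constants and the discretization error. Theorem \ref{t:upper} gives a polynomial-time method that attains it without knowing $\eta$ or $\varepsilon$. Theorem \ref{t:lower} gives the matching lower bound on the flat torus. Theorem \ref{t:local} shows, on a torus with $d\geq3$, that local filtering followed by the usual embedding cannot pass $\varepsilon\sim Rh^2$. Local structure is the right tool against diffuse errors, while concentrated errors require something else.

\section{Limiting the flow along an edge}
\subsection{Motivation.} A smooth function changes by $O(h)$ along a true edge and by $O(1)$ along a false one. The Dirichlet form squares these differences, so a false edge counts $h^{-2}$ times as much as a true one. Now let the penalty grow only linearly once the difference exceeds $\Lambda h$. The problem remains convex, smooth functions do not notice the change on true edges, and a false edge counts only $h^{-1}$ times as much. This explains the ratio $\varepsilon/h$.

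The exponent is isoperimetric. With a fraction $\varepsilon$ of the edges one can cut along a hypersurface of area $\varepsilon/h$, and such a hypersurface encloses a volume $(\varepsilon/h)^{d/(d-1)}$. We will show that, in $L^2$, the adversary can do no worse than misplace a region of this size.

The modified problem is nonlinear, and we solve it only up to an error proportional to the size of the input. A power iteration from a random vector, whose slow components have relative size $n^{-1/2}$, would therefore give no guarantee. We obtain a starting point from a linear program.

\subsection{The method.} The input is a symmetric matrix $\widetilde W=(\widetilde w_{ij})$ with entries in $[0,1]$. The constants $\theta,C_0,K,\Lambda_1,\Lambda,b,B$ are fixed in Section 3. Vectors carry the inner product $\langle f,g\rangle=\frac1n\sum f_ig_i$.

\smallskip\noindent\emph{Step 1: common neighbours.} Put $A_{ij}=\widetilde w_{ij}$ if $i\neq j$ and $(\widetilde W^2)_{ij}\geq\theta N$, and $A_{ij}=0$ otherwise. Among the symmetric matrices $0\leq Q\leq A$ with row sums at most $C_0N$, choose one that maximizes $\sum Q_{ij}$.

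\smallskip\noindent\emph{Step 2: distances.} Among the pseudometrics $D\leq K$ on $\{1,\dots,n\}$, choose one that maximizes
$$\frac1{n^2}\sum_{i,j}D_{ij}-\frac{\Lambda_1}{hnN}\sum_{i,j}Q_{ij}(D_{ij}-h)_+ .$$

\noindent\emph{Step 3: a flow-limited resolvent.} Let $\psi(t)=\max(-\Lambda,\min(t,\Lambda))$ and $H(t)=\int_0^t\psi$. For $\|g\|_\infty=1$ let $\widehat Sg$ be the minimizer of
$$\frac1{nN}\sum_{i,j}Q_{ij}\,H\Big(\frac{f_j-f_i}{h}\Big)+\frac1{2n}\sum_i(f_i-g_i)^2,$$
and extend $\widehat S$ by homogeneity. The minimizer solves the ordinary resolvent equation for the filtered weights
$$\min\Big(Q_{ij},\ \frac{\Lambda h}{|f_i-f_j|}\,Q_{ij}\Big),$$
so each edge is made consistent with the solution itself.

\smallskip\noindent\emph{Step 4: iteration.} Let $\xi_1,\xi_2,\dots$ be the orthonormal eigenvectors of the matrix $n^{-1}b^{-d}(1-D_{ij}/b)_+$ whose eigenvalues have modulus at least $b$. The top $k$ eigenvectors of the symmetric part of $(\langle\xi_p,\widehat S\xi_q\rangle)$ give orthonormal vectors $f_1,\dots,f_k$ in the span of the $\xi_p$. Write $[f]$ for $f$ truncated to $[-B,B]$. Repeat $C\log(1/h)$ times: replace each $f_j$ by $\widehat S[f_j]$ and orthonormalize. Return
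$$\widehat\Phi(i)=(f_1(i),\dots,f_k(i)).$$
Define $(1+\widehat\lambda_j)^{-1}$ to be the eigenvalues, in decreasing order, of the symmetric part of $(\langle f_j,\widehat S[f_l]\rangle)$.

\smallskip
Apart from linear algebra, the method consists of two linear programs and $O(\log(1/h))$ convex quadratic programs, all of size polynomial in $n$.

\section{Error correction}
\subsection{Earlier results.} That shortcuts ruin manifold learning was pointed out by Balasubramanian \& Schwartz \cite{BS}. Most guarantees since then concern independent errors. Besides \cite{St}, Parthasarathy, Sivakoff, Tian \& Wang \cite{PSTW} and Kahle, Tian \& Wang \cite{KTW} recover graph distances up to a constant factor after random insertions and deletions. Levin \& Lyzinski \cite{LL} treat Laplacian eigenmaps built from noisy, randomly observed entries.

The closest deterministic result we know is due to Calder \& Ettehad \cite{CE}. They show that the $p$-eikonal equation is stable under added edges, with a bound in terms of the largest corruption at a vertex. Eigenvectors that are robust to adversarial edits have been constructed for community detection, see Hopkins, Hua, Mohanty, Rajaraman \& Steurer \cite{HHMRS}; the difficulty here is a different one, namely that the spectral gap of the chain tends to zero. We know of no earlier optimal rate for Laplacian eigenfunctions under adversarial errors in the kernel.

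Several ingredients are borrowed. Step 1 thresholds common neighbours, as in \cite{JP,PSTW} and in the spirit of \cite{St}. Step 2 is a metric relaxation of Leighton--Rao type \cite{LR}, which we analyze with a version of the segment inequality of Cheeger \& Colding \cite{CC}. The function $H$ is Huber's loss \cite{Hu}, and clipped differences also appear in fault-tolerant averaging \cite{HKJ}. The smoothing in Lemma \ref{l:cons} is that of \cite{BIK}. Lemma \ref{l:res} uses Stampacchia's level sets \cite{Sta}, and Step 4 is a noisy power method \cite{HP}.

\subsection{Setup.} Fix $d\geq2$, $k\geq1$, $K\geq1$ and $0<\alpha<1$. Constants $c,C>0$ depend only on these four numbers. We assume the following.
\begin{itemize}
\item $M$ is a closed connected Riemannian manifold of dimension $d$. Its diameter and the modulus of its sectional curvature are at most $K$, and its injectivity radius is at least $1/K$.
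\item $\mu=\rho\,dx$ is a probability measure, and $\rho$ is $K$-Lipschitz with $1/K\leq\rho\leq K$.
\item $\kappa$ vanishes on $(1,\infty)$. On $[0,1]$ it is $K$-Lipschitz with $1/K\leq\kappa\leq1$. Examples are an indicator and a truncated Gaussian.
\item $M$ has a partition into sets $U_i\subset B(x_i,\ell)$ with $\mu(U_i)=1/n$.
\item The eigenvalues $0=\lambda_1<\lambda_2\leq\dots$ of the operator
$$\mathcal{L}=-\sigma\rho^{-1}\operatorname{div}(\rho^2\nabla\,\cdot\,),\qquad \sigma=\frac1d\int_{\mathbb{R}^d}|z|^2\kappa(|z|)\,dz,$$
on $L^2(\mu)$ satisfy $\lambda_{k+1}-\lambda_k\geq1/K$. The $\phi_j$ are its orthonormal eigenfunctions.
\end{itemize}
The operator $\mathcal{L}$ is the limit of the unnormalized graph Laplacian. For independent samples from $\mu$, the partition exists with high probability, with $\ell\leq C(\log n/n)^{1/d}$ if $d\geq3$ and $\ell\leq C(\log n)^{3/4}n^{-1/2}$ if $d=2$ \cite[Theorem 2]{GGHS}.

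We call $\widetilde W$ an \emph{$(\eta,\varepsilon)$-corruption} of $W$ if $|\widetilde w_{ij}-w_{ij}|\leq E_{ij}+F_{ij}$ for symmetric matrices $E,F$ with entries in $[0,1]$ such that
\begin{equation}\label{e:model}
\sum_{j:\,d_M(x_j,y)\leq h}E_{ij}\leq\eta N,\qquad (E^2)_{il}\leq\eta N,\qquad \sum_{i,j}F_{ij}\leq\varepsilon nN
\end{equation}
for all $y\in M$ and all $i\neq l$. The conditions on $E$ hold whenever its row sums are at most $\eta N$. By Chernoff's bound they also hold with high probability for a random graph with edge probability $c\min(\eta,\sqrt{\eta h^d})$, provided $\eta N\geq C\log n$. Independent random edges, as in \cite{St}, are thus included, and they may far outnumber the true edges.

Since eigenfunctions are determined only up to rotations, we measure the error by
$$\err(\widehat\Phi)=\min_{O\in O(k)}\Big(\frac1n\sum_{i=1}^n|\widehat\Phi(i)-O\Phi(x_i)|^2\Big)^{1/2}.$$
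Throughout we write
$$\delta=\varepsilon/h,\qquad \gamma=\eta+\ell/h+h^\alpha,\qquad \E=\gamma+\delta^{d/(2d-2)}.$$

\begin{thm}\label{t:upper}
The parameters of the method can be chosen, depending only on $d,k,K,\alpha$, so that the following holds under the assumptions above. If $\E\leq c$, then for every $(\eta,\varepsilon)$-corruption of $W$,
$$\err(\widehat\Phi)+\max_{j\leq k}|\widehat\lambda_j-\lambda_j|\leq C\Big(\eta+\Big(\frac\varepsilon h\Big)^{\frac d{2d-2}}+\frac\ell h+h^\alpha\Big).$$
\end{thm}

The theorem is deterministic, so the adversary may know everything. In the proof we take $\gamma$ and $\delta$ as small as needed. We identify vectors and matrices with \emph{step functions}, which are constant on the sets $U_i$ and $U_i\times U_j$. Norms are taken with respect to $\mu$. Define measures on $M\times M$ by
$$d\nu=h^{-d}\kappa(d_M(x,y)/h)\,d\mu(x)d\mu(y),\qquad d\widetilde\nu=h^{-d}Q(x,y)\,d\mu(x)d\mu(y),$$
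and put
$$\partial f(x,y)=\frac{f(y)-f(x)}h,\qquad V(f)=\int|\partial f|\,d\nu.$$
Choose $c_0$ such that $\mu(B(x,r))\geq2c_0r^d$ for all $x$ and all $r\leq1$.

\subsection{Averaging over geodesics.}
\begin{lem}\label{l:geo}
Let $D$ be a bounded measurable pseudometric on $M$, and let $Z(D)=h^{-1}\int(D-h)_+\,d\nu$.
\begin{enumerate}
\item[(a)] If $r\geq h$, then $\iint_{d_M\leq r}D\,d\mu d\mu\leq Cr^{d+1}h^{-1}\int D\,d\nu$.
\item[(b)] If $D\leq K$ and $0<a\leq1/2$, then $\iint(D-d_M)_+\,d\mu d\mu\leq Ca+Ca^{-1}(h+Z(D))$.
\item[(c)] If $\beta\geq0$ is bounded, $h\leq r\leq1$ and $\mu(\beta>0)\leq c_0r^d$, then $\int\beta\,d\mu\leq CrV(\beta)$.
\end{enumerate}
\end{lem}
\begin{proof}
Write $y=\exp_xv$ with $|v|=d_M(x,y)$. The Jacobian of $\exp_x$ is bounded on such $v$, so $d\mu(x)d\mu(y)\leq C\,dx\,dv$. The geodesic flow preserves $|v|$ and $dx\,dv$. Hence, for every function $z\geq0$ and integers $0\leq j<J$,
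\begin{equation}\label{e:flow}
\int_{|v|\leq Jh}z\Big(\exp_x\tfrac{jv}J,\exp_x\tfrac{(j+1)v}J\Big)dx\,dv=J^d\int_{|v|\leq h}z(x,\exp_xv)\,dx\,dv\leq C(Jh)^d\int z\,d\nu.
\end{equation}
For (a), cut each geodesic into $J=\lceil r/h\rceil$ equal pieces, use the triangle inequality, and apply \eqref{e:flow} with $z=D$.

For (b), the pairs with $d_M<2h/a$ contribute at most $Ch/a$. Let $|v|\geq2h/a$ and $z=(D-h)_+$. For every integer $J$ in the interval $[\,|v|/h,(1+a)|v|/h\,]$,
$$D(x,y)\leq(1+a)|v|+\sum_{j<J}z\Big(\exp_x\tfrac{jv}J,\exp_x\tfrac{(j+1)v}J\Big).$$
The number of these integers is at least $a|v|/(2h)$, which is at least $aJ/3$ for each of them. Average over $J$ and integrate. By \eqref{e:flow}, these pairs contribute at most
$$aK+\sum_{J\leq2K/h}\frac{3}{aJ}\cdot J\cdot C(Jh)^d\int z\,d\nu\leq aK+\frac CaZ(D).$$

For (c), $\beta$ vanishes on a subset of $B(x,r)$ of measure at least $c_0r^d$, for every $x$. So $c_0r^d\int\beta\,d\mu\leq\iint_{d_M\leq r}|\beta(x)-\beta(y)|\,d\mu d\mu$, and (a) applies.
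\end{proof}

\subsection{Common neighbours.} The next lemma is all that we will use about $Q$.
\begin{lem}\label{l:stab}
For suitable $\theta,C_0$ and every bounded measurable pseudometric $D$ on $M$,
$$\int D\,d|\nu-\widetilde\nu|\leq C\gamma\int D\,d\nu+C\varepsilon\sup D.$$
\end{lem}
\begin{proof}
As $\ell/h$ is small, every ball with radius between $h/2$ and $2h$ contains between $cN$ and $C_0N$ data points. If $d_M(x_i,x_j)\leq h$, the ball of radius $h/2$ about a midpoint shows that $(W^2)_{ij}\geq2\theta N$ for a constant $\theta>0$. If $d_M(x_i,x_j)>2h$, then $(W^2)_{ij}=0$.

Call $i$ \emph{good} if $\sum_jF_{ij}\leq\theta N/8$. At most $8\varepsilon n/\theta$ indices are bad. Let $i\neq j$ be good. Write $\widetilde W^2-W^2=(\widetilde W-W)\widetilde W+W(\widetilde W-W)$ and use $\widetilde W\leq W+E+F$ together with \eqref{e:model}. This gives
$$|(\widetilde W^2)_{ij}-(W^2)_{ij}|\leq3\eta N+3\theta N/8<\theta N.$$
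So between good points the threshold keeps all pairs at distance at most $h$ and removes all pairs at distance greater than $2h$.

It follows that the restriction of $A$ to good pairs competes with $Q$ in Step 1. The bad rows and columns of $Q$ have total weight at most $C\varepsilon nN$. By maximality, the sum of $A-Q$ over good pairs is therefore also at most $C\varepsilon nN$. The bad rows and columns of $W$ obey the same bound. Altogether,
$$|Q_{ij}-w_{ij}|\leq E_{ij}1_{\{d_M(x_i,x_j)\leq2h\}}+1_{\{i=j\}}+F'_{ij},\qquad\sum F'_{ij}\leq C\varepsilon nN.$$
On $U_i\times U_j$, the difference between $w_{ij}$ and $\kappa(d_M(x,y)/h)$ is at most $C\ell/h$ unless $|d_M(x,y)-h|\leq2\ell$, and it vanishes if $d_M(x,y)>2h$. Hence $|\nu-\widetilde\nu|\leq\nu_1+\nu_2$, where $\nu_2$ has mass at most $C\varepsilon$, and $\nu_1$ is supported on $\{d_M\leq3h\}$ with both marginals at most $C\gamma\mu$.

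Put $\overline D(x)=h^{-d}\int_{B(x,4h)}D(x,z)\,d\mu(z)$. Averaging the triangle inequality over $z\in B(x,h)$ gives $D(x,y)\leq C(\overline D(x)+\overline D(y))$ on the support of $\nu_1$. So $\int D\,d\nu_1\leq C\gamma\int\overline D\,d\mu\leq C\gamma\int D\,d\nu$ by Lemma \ref{l:geo}(a).
\end{proof}

\subsection{Distances.}
\begin{lem}\label{l:dist}
Let $0<a\leq1/2$ and $\Lambda_1=C_1/a$, where $C_1$ is a large constant. The pseudometric $D$ of Step 2 satisfies
$$\iint|D-d_M|\,d\mu d\mu\leq C\big(a+(\gamma+\delta)/a\big).$$
\end{lem}
\begin{proof}
Define $\widetilde Z$ like $Z$, with $\widetilde\nu$ in place of $\nu$. Step 2 maximizes $\iint D\,d\mu d\mu-\Lambda_1\widetilde Z(D)$. For every competitor, Lemma \ref{l:stab} gives $|Z-\widetilde Z|\leq C\gamma(1+Z)+C\delta$, and in particular $Z\leq2\widetilde Z+C(\gamma+\delta)$.

The competitor $d_M(x_i,x_j)$ is within $2\ell$ of $d_M$. It has $Z\leq C\ell/h$ and hence $\widetilde Z\leq C(\gamma+\delta)$. The maximizer therefore satisfies
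$$\iint(D-d_M)\,d\mu d\mu\geq\Lambda_1\widetilde Z(D)-C\Lambda_1(\gamma+\delta)-2\ell.$$
Using $|t|=2t_+-t$ and Lemma \ref{l:geo}(b), we get
$$\iint|D-d_M|\,d\mu d\mu\leq Ca+\Big(\frac Ca-\Lambda_1\Big)\widetilde Z(D)+C\Big(\frac1a+\Lambda_1\Big)(\gamma+\delta).$$
The middle term is nonpositive when $C_1$ is large.
\end{proof}

\subsection{The resolvent.} Let $S=(1+\mathcal{L})^{-1}$. If $\|g\|_\infty\leq1$, then $u=Sg$ satisfies $\|u\|_\infty\leq1$ by the maximum principle. It also satisfies $\|u\|_{C^{1,\alpha}}\leq C$, by the interior estimate \cite[Theorem 8.32]{GT} in harmonic coordinates \cite{JK}. We fix the constant $\Lambda$ so that $\|\nabla u\|_\infty\leq\Lambda/4$ for all such $g$.

\begin{lem}\label{l:cons}
If $\|g\|_\infty\leq1$ and $u=Sg$, then for every bounded measurable $\beta$,
$$\Big|\int\partial u\,\partial\beta\,d\nu+\int(u-g)\beta\,d\mu\Big|\leq Ch^\alpha V(\beta).$$
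\end{lem}
\begin{proof}
Let $\chi(t)=\int_t^\infty s\kappa(s)\,ds$, so that $0\leq\chi\leq C\kappa$ and $\int_{\mathbb{R}^d}\chi(|z|)\,dz=\sigma$. Put
$$\omega(x)=\int\chi(d_M(x,y)/h)\,dy,\qquad\bar\beta(x)=\frac1{\omega(x)}\int\chi(d_M(x,y)/h)\beta(y)\,dy.$$
Then $\|\bar\beta-\beta\|_1\leq ChV(\beta)$. The gradient of $\chi(d_M(x,y)/h)$ in $x$ is $h^{-2}\kappa(d_M(x,y)/h)\log_xy$, which is odd in $\log_xy$. The Jacobian of $\exp_x$ is $1+O(|v|^2)$. Hence $\omega=\sigma h^d(1+O(h^2))$ and $|\nabla\omega|\leq C\omega$. Moreover,
$$\nabla\bar\beta(x)=\frac1{\omega(x)}\int\kappa(d_M(x,y)/h)\,\frac{\log_xy}h\,\partial\beta(x,y)\,dy-\frac{\nabla\omega(x)}{\omega(x)}\big(\bar\beta(x)-\beta(x)\big).$$
Insert this into the weak equation $\sigma\int\rho^2\langle\nabla u,\nabla\bar\beta\rangle dx=\int(g-u)\bar\beta\,d\mu$. For $d_M(x,y)\leq h$ we have $\rho(y)=\rho(x)(1+O(h))$ and $\langle\nabla u(x),\log_xy\rangle/h=\partial u(x,y)+O(h^\alpha)$. The left side is thus $\int\partial u\,\partial\beta\,d\nu+O(h^\alpha V(\beta))$, and the right side is $\int(g-u)\beta\,d\mu+O(hV(\beta))$.
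\end{proof}

The next estimate is the core of the argument. The energy inequality alone would give an error $\sqrt\delta$. The sharp exponent comes from treating each level set at its own length scale.

\begin{lem}\label{l:res}
For every step function $g$ we have $\|\widehat Sg-Sg\|_2\leq C\E\|g\|_\infty$.
\end{lem}
\begin{proof}
Let $\|g\|_\infty=1$, $f=\widehat Sg$ and $u=Sg$. Truncation to $[-1,1]$ does not increase the functional of Step 3, so $|f|\leq1$. Let $u_n$ be the step function with values $u(x_i)$. Then $|u_n-u|\leq C\ell$, and $|\partial u_n|\leq\Lambda/2$ on the support of $\nu$. Put $v=f-u_n$, so that $|v|\leq2$, and let $m(s)=\mu(v>s)$.

\smallskip\emph{An inequality for one level.} Let $s_0=C_2\gamma$ with $C_2$ large, and let $s_0\leq s\leq1$. Test the Euler--Lagrange equation of $f$ with the step function $\beta=\min((v-s)_+,s)$:
\begin{equation}\label{e:EL}
\int\big(\psi(\partial f)-\psi(\partial u_n)\big)\partial\beta\,d\widetilde\nu+\int v\beta\,d\mu=-\int\psi(\partial u_n)\partial\beta\,d\widetilde\nu-\int(u_n-g)\beta\,d\mu.
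\end{equation}
Write $V=V(\beta)$. Lemma \ref{l:stab}, applied to the pseudometric $|\beta(x)-\beta(y)|$, gives
\begin{equation}\label{e:swap}
\int|\partial\beta|\,d|\nu-\widetilde\nu|\leq C\gamma V+C\delta s.
\end{equation}
Since $|\psi|\leq\Lambda$, we may replace $\widetilde\nu$ by $\nu$ on the right of \eqref{e:EL} at the cost of \eqref{e:swap}. On the support of $\nu$ we have $\psi(\partial u_n)=\partial u+O(\ell/h)$. By Lemma \ref{l:cons}, the right side of \eqref{e:EL} is therefore at most
$$C\ell\int\beta\,d\mu+C\gamma V+C\delta s.$$

On the left, $\int v\beta\,d\mu\geq s\int\beta\,d\mu$. The first integrand is nonnegative, because $\psi$ is monotone and $\beta$ is a monotone function of $v$. Also $|\partial\beta|\leq|\partial v|$. So on the support of $\nu$, for any $0<t\leq\Lambda/2$, this integrand is at least
$$\min(|\partial\beta|,\Lambda/2)\,|\partial\beta|\geq t|\partial\beta|-t^21_{\{\partial\beta\neq0\}}.$$
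Integrate against $\min(\nu,\widetilde\nu)$, and use \eqref{e:swap} and $\nu(\partial\beta\neq0)\leq Cm(s)$. The first integral in \eqref{e:EL} is then at least $t(1-C\gamma)V-C\delta s-Ct^2m(s)$. Absorbing terms, we find a constant $C_3$ such that
\begin{equation}\label{e:level}
tV+s\int\beta\,d\mu\leq C\big(t^2m(s)+\delta s\big)\qquad\text{whenever }C_3\gamma\leq t\leq\Lambda/2.
\end{equation}

\emph{The choice of scale.} Let
$$r=r(s)=\max\big(h,(m(s)/c_0)^{1/d}\big)\leq C,\qquad t=\min(\Lambda/2,\ c_1s/r),$$
where $c_1\leq1$ is a small constant. This $t$ is admissible in \eqref{e:level} if $C_2$ is large in terms of $c_1$. If $r\leq1$, Lemma \ref{l:geo}(c) gives $(t/r)\int\beta\,d\mu\leq CtV$. If $r>1$, then $t/r\leq s$. In both cases \eqref{e:level} bounds $(t/r)\int\beta\,d\mu$. Since $\int\beta\,d\mu\geq s\,m(2s)$, we obtain, for $c_1$ small enough,
\begin{equation}\label{e:rec}
m(2s)\leq C\,\frac{rt}s\,m(s)+C\,\frac{\delta r}t\leq\frac18m(s)+C\delta\Big(r+\frac{r^2}s\Big).
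\end{equation}

\emph{Summing over the levels.} Let $X=\int_0^2s\,m(s)\,ds=\frac12\|v_+\|_2^2$. Multiply \eqref{e:rec} by $s$ and integrate over $[s_0,1]$:
$$\frac14\big(X-2s_0^2\big)\leq\frac18X+C\delta\Big(h+\int_0^1s\,m^{1/d}\,ds+\int_0^1m^{2/d}\,ds\Big).$$
By Jensen's inequality the first integral is at most $CX^{1/d}$. As $d\geq2$, the second is at most $(\int m\,ds)^{2/d}=\|v_+\|_1^{2/d}\leq CX^{1/d}$. Thus $X\leq C(\gamma^2+\delta h+\delta X^{1/d})$. Young's inequality and $\delta h\leq\delta^2+h^2$ give
$$X\leq C\big(\gamma^2+\delta^{d/(d-1)}\big).$$
Replacing $g$ by $-g$ gives the same bound for $v_-$.
\end{proof}

\subsection{Proof of Theorem \ref{t:upper}.} Let $\mathcal{H}$ be the span of $\phi_1,\dots,\phi_k$, let $\Pi$ be the orthogonal projection onto it, and put $s_j=(1+\lambda_j)^{-1}$. Testing with $k$ disjoint bumps gives $\lambda_k\leq C$, so $s_k\geq c$ and $s_k-s_{k+1}\geq c$. By elliptic regularity, unit vectors of $\mathcal{H}$ have $C^1$ norm at most a constant, which we take as $B$. We regard an orthonormal family $f_1,\dots,f_k$ as an isometry $\mathbf f:\mathbb{R}^k\to L^2(\mu)$ and measure its quality by
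$$e=\|(1-\Pi)\mathbf f\|_{\mathrm{HS}}.$$
This number depends only on the span.

\smallskip\emph{One iteration.} Let $\mathbf g$ have columns $[f_j]$, and let $\mathbf y$ have columns $\widehat S[f_j]$. Since $|\Pi f_j|\leq B$, we have $|[f_j]-\Pi f_j|\leq|f_j-\Pi f_j|$ pointwise. So $\|\mathbf g-\Pi\mathbf f\|_{\mathrm{HS}}\leq e$. It follows that $\|(1-\Pi)\mathbf g\|_{\mathrm{HS}}\leq e$ and that the least singular value of $\Pi\mathbf g$ is at least $1-2e$. By Lemma \ref{l:res}, $\mathbf y=S\mathbf g+O(\E)$. After orthonormalization the new value $e'$ therefore satisfies
$$e'\leq\frac{s_{k+1}e+C\E}{s_k(1-2e)-C\E}\leq(1-c)e+C\E,$$
provided $e$ is at most a small constant $e_0$. For small $\E$ this keeps $e'\leq e_0$. If $e\leq e_0$ initially, then $C\log(1/h)$ iterations give $e\leq C\E$.

\smallskip\emph{The starting point.} Let $G$ and $G_0$ be the operators on $L^2(\mu)$ with kernels $b^{-d}(1-D/b)_+$ and $b^{-d}(1-d_M/b)_+$, where $b$ is a small constant. Choose the constant $a$ in Lemma \ref{l:dist} so that $\iint|D-d_M|\,d\mu d\mu\leq b^{2d+3}$ once $\gamma+\delta$ is small. Then
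$$\|G-G_0\|_{\mathrm{HS}}^2\leq b^{-2d-1}\iint|D-d_M|\,d\mu d\mu\leq b^2.$$
Let $c_d=\int_{\mathbb{R}^d}(1-|z|)_+dz$. For a unit vector $\phi\in\mathcal{H}$ we have $G_0(\phi/(c_d\rho))=\phi+O(b)$. The operator $G$ has norm at most $b$ on the orthogonal complement of the $\xi_p$. Hence $\phi$ lies within $Cb$ of their span.

The kernel of $G$ is bounded by $b^{-d}$. So there are at most $b^{-2d-2}$ vectors $\xi_p$, and $\|\xi_p\|_\infty\leq b^{-d-1}$. By Lemma \ref{l:res}, the matrix diagonalized in Step 4 is within $C(b)\E$ of $(\langle\xi_p,S\xi_q\rangle)$. Its top $k$ eigenvectors maximize the trace, so
$$\operatorname{tr}(\mathbf f^*S\mathbf f)\geq s_1+\dots+s_k-Cb-C(b)\E.$$
On the other hand, expanding in eigenfunctions gives $\operatorname{tr}(\mathbf f^*S\mathbf f)\leq s_1+\dots+s_k-(s_k-s_{k+1})e^2$. So $e\leq e_0$ if we first take $b$ small and then require $\E$ to be small.

\smallskip\emph{Conclusion.} At the end $e\leq C\E$. The polar decomposition of $\Pi\mathbf f$ yields an orthonormal basis $\phi_j'$ of $\mathcal{H}$ with $\|f_j-\phi'_j\|_2\leq C\E$. Since $|\phi_j'-\phi_j'(x_i)|\leq B\ell$ on $U_i$, we get $\err(\widehat\Phi)\leq C\E$. Finally, $\langle f_j,\widehat S[f_l]\rangle=\langle\phi'_j,S\phi'_l\rangle+O(\E)$, and the matrix on the right has eigenvalues $s_1,\dots,s_k\geq c$. Weyl's inequality gives the bound on $\widehat\lambda_j$. \qed

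\section{Examples}
\subsection{Setup.} All examples live on $M=\mathbb{R}^d/\mathbb{Z}^d$ with $\rho=1$ and $k=2d+1$. Then $\mathcal{H}$ is spanned by the constants and the functions $\cos2\pi x^{(j)}$, $\sin2\pi x^{(j)}$. We write $\phi=\sqrt2\cos2\pi x^{(1)}$. The first two examples prove that Theorem \ref{t:upper} is sharp.

\begin{thm}\label{t:lower}
Let $d\geq2$, let the points be independent and uniform on the torus, and let $h\to0$ with $nh^d/(\log n)^2\to\infty$. Fix $\eta,\delta\in[0,1]$. For every method and all large $n$, there is an adversary producing $(\eta,\delta h)$-corruptions such that
$$\mathbb{E}\,\err(\widehat\Phi)\geq c\big(\eta+\delta^{d/(2d-2)}\big).$$
\end{thm}

Let $\tau$ be a measure-preserving bijection of $M$, and let $W^\tau$ be the kernel matrix of the points $\tau x_i$. These points are again independent and uniform. Suppose that, with probability at least $1/2$, $W^\tau$ is an admissible corruption of $W$. Compare the adversary who does nothing with the one who shows $W^\tau$ whenever this is allowed. On input $W^\tau$ the method must approximate $\Phi(\tau x_i)$ in the first case and $\Phi(x_i)$ in the second. By the triangle inequality and the law of large numbers, the two expected errors add up to at least
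$$\tfrac12\dist(\phi\circ\tau,\mathcal{H})-o(1).$$
It remains to choose $\tau$, once for each term.

\subsection{Exchanging two balls.} Let $\Omega$ be the union of the balls of radius $r$ about $0$ and $e_1/2$. Put $\tau x=x+e_1/2$ on $\Omega$ and $\tau x=x$ elsewhere. A weight can change only if one point lies in $\Omega$ and the other lies outside $\Omega$, within distance $h$ of it. The expected number of changed entries is at most $Cr^{d-1}h\,nN$. By Markov's inequality we may take $r=c\delta^{1/(d-1)}$.

Now $\phi\circ\tau=\phi-2\phi1_\Omega$. The function $\phi1_\Omega$ has norm at least $cr^{d/2}$, and its projection onto $\mathcal{H}$ has norm $O(r^d)$. Hence $\dist(\phi\circ\tau,\mathcal{H})\geq c\delta^{d/(2d-2)}$.

\subsection{A shear.} Let $\tau x=x+t\sin(2\pi x^{(2)})e_1$. Distances change by a factor $1+O(t)$. Thus the row sums of $|W^\tau-W|$ are at most $C(t+\ell/h)N$. Since $\ell/h\to0$ with high probability, we may take $t=c\eta$. We have
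$$\phi\circ\tau=\phi-2\sqrt2\,\pi t\sin(2\pi x^{(1)})\sin(2\pi x^{(2)})+O(t^2),$$
and the middle term is orthogonal to $\mathcal{H}$. Hence $\dist(\phi\circ\tau,\mathcal{H})\geq c\eta$. This proves Theorem \ref{t:lower}. \qed

\subsection{Slits that no local filter can see.} Let $\kappa=1_{[0,1]}$. Let the points form a cubic grid with an even number of points per side, with $\ell\leq ch$. Call an edge of a corrupted graph \emph{unsuspicious} if its $R$-step neighbourhood is isomorphic, as a graph with a marked edge, to that of an edge of the clean graph.

An \emph{$(R,\Gamma)$-local filtering} is any matrix $Q\geq0$, supported on the edges of the corrupted graph, such that $\sum Q_{ij}\leq\Gamma nN$ and $Q_{ij}\geq1/\Gamma$ on all unsuspicious edges. Its spectral embedding consists of the $k$ lowest orthonormal eigenvectors of
$$\mathcal{Q}(f)=\frac1{nNh^2}\sum_{i,j}Q_{ij}(f_i-f_j)^2.$$
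Using no filter at all is an example. So is $N$ times the filter of \cite{St} of depth $R$, with $\Gamma$ depending on $R$ and $d$. Indeed, on a clean edge each of the first $R$ powers of the non-lazy chain is at least $c(R)/N$, and these values depend only on the $R$-step neighbourhood.

\begin{thm}\label{t:local}
Let $d\geq3$ and $R\geq1$. There are $c=c(d)>0$ and $C'=C'(d,\Gamma)$ with the following property. If $C'Rh^2\leq\varepsilon\leq h$, there is a $(0,\varepsilon)$-corruption of the grid such that the spectral embedding of every $(R,\Gamma)$-local filtering has $\err\geq c$.
\end{thm}
\begin{proof}
We cut many small slits and reglue them crosswise. The estimate is that of the crushed ice problem \cite{RT}.

\smallskip\emph{The corruption.} Let $r=100Rh$ and $\tau x=x+e_1/2$. Let $1/s$ be an even integer. At each point $z$ of a translate of $s\mathbb{Z}^d$, place a $(d-1)$-dimensional disc of radius $r$ orthogonal to $e_d$. Choose the translate so that the hyperplanes of the discs contain no data point. Whenever an edge $\{x,y\}$ crosses a disc, replace the two edges $\{x,y\},\{\tau x,\tau y\}$ by $\{x,\tau y\},\{\tau x,y\}$.

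This changes at most $Cs^{-d}r^{d-1}h\,nN$ entries. We can therefore choose $s$ with $s^{-d}r^{d-1}h$ comparable to $\varepsilon$. If $C'$ is large, then $s$ is small and $s\geq10r$.

An edge at distance more than $(R+2)h$ from the rims of all discs is unsuspicious. Either its neighbourhood is unchanged, or it becomes clean when we apply $\tau$ to the points on one side of the disc.

\smallskip\emph{Slow modes remain.} The $k$ functions $\cos2\pi jx^{(2)}$, $0\leq j<k$, are orthogonal on the grid and change by $O(h)$ along every edge. So the $k$ lowest eigenvalues of $\mathcal{Q}$ are at most $C\Gamma$.

\smallskip\emph{Nothing near $\phi$ is slow.} Fix a vector $f$ and a centre $z$. For data points $x$ near $z$, put $f_z(x)=f(x)$ above the hyperplane of the disc and $f_z(x)=f(\tau x)$ below it. Extend $f_z$ as a step function. Consider the chain of balls $B(z\pm te_d,t/4)$ for $t=s/4,s/8,\dots,t_*$, where $r/8<t_*\leq r/4$. The chain descends to the disc, passes through it, and continues on the other side.

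Let $T$ be the convex hull of two consecutive balls, whose radii are comparable to $t$. It stays at distance at least $r/10$ from the rims. So for data points within $\ell$ of $T$ and within $h$ of each other, the difference of $f_z$ is a difference of $f$ along an unsuspicious edge.

Cut the segments between the two balls into $J\asymp t/h$ equal pieces of length at most $h/2$. The Cauchy--Schwarz inequality and a linear change of variables show that the averages of $f_z$ over the two balls have squared difference at most
$$Ct^{2-d}h^{-d-2}\iint_{x,y\in T,\ |x-y|\leq h/2}(f_z(x)-f_z(y))^2\,dx\,dy.$$
Every edge occurs for a bounded number of pairs $(z,T)$, and $\sum_tt^{2-d}\leq Cr^{2-d}$ because $d\geq3$. Another use of Cauchy--Schwarz along each chain gives
$$\mathcal{Q}(f)\geq\frac c\Gamma\,r^{d-2}\sum_z\Delta_z(f)^2.$$
Here $\Delta_z(f)$ is the average of $f$ over $B(z+se_d/4,s/16)$ minus its average over $B(\tau z-se_d/4,s/16)$.

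Since $\phi\circ\tau=-\phi$, the sampled function $\phi$ has $\Delta_z(\phi)=2\phi(z)+O(s)$. So $s^d\sum_z\Delta_z(\phi)^2\geq3$. These balls are disjoint and have volume comparable to $s^d$, so $s^d\sum_z\Delta_z(f-\phi)^2\leq C\|f-\phi\|_2^2$. Consequently, $\|f-\phi\|_2\leq c$ implies
$$\mathcal{Q}(f)\geq\frac c\Gamma\,r^{d-2}s^{-d}\geq\frac c\Gamma\cdot\frac\varepsilon{Rh^2}.$$
For large $C'$ this exceeds the $k$ lowest eigenvalues. Thus no unit vector in the span of their eigenvectors lies within $c$ of $\phi$, and $\err\geq c$.
\end{proof}

For fixed $R$ and $\varepsilon=C'Rh^2$, the error in Theorem \ref{t:upper} on the same corrupted graph tends to zero with $h$ and $\ell/h$.

\subsection{Concluding remark.} Optimality is proved for the dependence of the eigenfunction error on $\eta$ and $\varepsilon/h$, in the worst case over manifolds and adversaries. We do not claim it for the discretization error, for the eigenvalues, or for purely random errors. The method needs $h$, $d$ and the bound $K$, and we have not tested it numerically. Its most expensive part is the linear program of Step 2, which serves only to start the iteration. It would be interesting to reach the same rate in time nearly linear in the number of edges.

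\begin{thebibliography}{99}
\bibitem{BS} M. Balasubramanian and E. Schwartz, The Isomap algorithm and topological stability, Science 295 (2002), 7.
\bibitem{BN} M. Belkin and P. Niyogi, Laplacian eigenmaps for dimensionality reduction and data representation, Neural Comput. 15 (2003).
\bibitem{BIK} D. Burago, S. Ivanov and Y. Kurylev, A graph discretization of the Laplace--Beltrami operator, J. Spectr. Theory 4 (2014).
\bibitem{CE} J. Calder and M. Ettehad, Hamilton--Jacobi equations on graphs with applications to semi-supervised learning and data depth, arXiv:2202.08789.
\bibitem{CC} J. Cheeger and T. Colding, Lower bounds on Ricci curvature and the almost rigidity of warped products, Ann. of Math. 144 (1996).
\bibitem{CL} R. Coifman and S. Lafon, Diffusion maps, Appl. Comput. Harmon. Anal. 21 (2006).
\bibitem{GGHS} N. Garc\'ia Trillos, M. Gerlach, M. Hein and D. Slep\v{c}ev, Error estimates for spectral convergence of the graph Laplacian on random geometric graphs towards the Laplace--Beltrami operator, arXiv:1801.10108.
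\bibitem{GT} D. Gilbarg and N. Trudinger, Elliptic Partial Differential Equations of Second Order, 2nd ed., Springer, 1983.
\bibitem{HP} M. Hardt and E. Price, The noisy power method: a meta algorithm with applications, NIPS 2014.
\bibitem{HKJ} L. He, S. P. Karimireddy and M. Jaggi, Byzantine-robust decentralized learning via ClippedGossip, preprint, 2022.
\bibitem{HHMRS} S. Hopkins, Y. Hua, S. Mohanty, A. Rajaraman and D. Steurer, Optimal robust community detection, arXiv:2611.25157.
\bibitem{Hu} P. Huber, Robust estimation of a location parameter, Ann. Math. Statist. 35 (1964).
\bibitem{JP} R. Jarvis and E. Patrick, Clustering using a similarity measure based on shared near neighbors, IEEE Trans. Comput. C-22 (1973).
\bibitem{JK} J. Jost and H. Karcher, Geometrische Methoden zur Gewinnung von a-priori-Schranken f\"ur harmonische Abbildungen, Manuscripta Math. 40 (1982).
\bibitem{KTW} M. Kahle, M. Tian and Y. Wang, Local cliques in ER-perturbed random geometric graphs, arXiv:1810.08383.
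\bibitem{LR} T. Leighton and S. Rao, Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms, J. ACM 46 (1999).
\bibitem{LL} K. Levin and V. Lyzinski, Laplacian eigenmaps from sparse, noisy similarity measurements, arXiv:1603.03972.
\bibitem{PSTW} S. Parthasarathy, D. Sivakoff, M. Tian and Y. Wang, A quest to unravel the metric structure behind perturbed networks, arXiv:1703.05475.
\bibitem{RT} J. Rauch and M. Taylor, Potential and scattering theory on wildly perturbed domains, J. Funct. Anal. 18 (1975).
\bibitem{Sta} G. Stampacchia, Le probl\`eme de Dirichlet pour les \'equations elliptiques du second ordre \`a coefficients discontinus, Ann. Inst. Fourier 15 (1965).
\bibitem{St} S. Steinerberger, A filtering technique for Markov chains with applications to spectral embedding, arXiv:1411.1638.
\end{thebibliography}

\end{document}
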